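\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\gfrak}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Upper-Linearizability for Non-Monotone\\
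DR-Submodular Functions over Down-Closed Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Lu, Jadav, Pedramfar, Singh and Aggarwal that
non-negative DR-submodular functions over down-closed convex sets are
$1/e$-linearizable under an exponential reparametrization. Its existing proofs
rest on a series inequality of Buchbinder and Feldman. We give a self-contained
proof that differentiates one scalar function and applies the tangent
inequality twice. It needs neither the series nor the older $\ell_\infty$ bound
that the series refines. The reparametrization, surrogate and constants are
those of the original theorem, and no Lipschitz or smoothness assumption is
made.
\end{abstract}

\section{Introduction}

DR-submodular functions model rewards with diminishing returns. They need not be
concave, so online convex optimization does not apply to them directly. The
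\emph{linearizable} framework of \citet{pedramfar2024} handles this with a
single inequality: once the approximation gap is bounded by a linear function of
the comparator, any online linear learner yields an approximate-regret
guarantee.

For non-monotone objectives over a down-closed convex set $\K$,
\citet[Theorem~1]{lu2026} proved such an inequality. They constructed an
explicit surrogate $F$ for which
\begin{equation}\label{eq:original}
\tfrac1e f(\by)-f(\bone-e^{-\bx})\le(1-e^{-1})\ip{\nabla F(\bx)}{\by-\bx}
\qquad(\bx,\by\in\K),
\end{equation}
and deduced $O(\sqrt T)$ regret from one feasible gradient query per round.
Their proof estimates $\ip{\nabla F(\bx)}{\bx}$ by integration by parts,
estimates $\ip{\nabla F(\bx)}{\by}$ separately, and cancels an integral common
to both. The second estimate needs a \emph{damage bound}, that is, a lower bound
on the value that $\by$ retains after the point $\bone-e^{-z\bx}$ is merged into
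it. They import this bound from Lemma~4.1 of \citet{buchbinder2024}, which
involves an infinite series of multiple integrals. In this paper, we derive
\eqref{eq:original} directly from the definition of DR-submodularity.

\medskip\noindent\textbf{Technical Novelty.}
We interpolate between the two function values in \eqref{eq:original}. Let
$\ba(z)$ and $\bb(z)$ follow the same flow $\bu'=\bx\odot(\bone-\bu)$, starting
from $\bzero$ and from $\by$. The function
\[
\Phi(z)=e^{z-1}\big[f(\ba(z))+(1-z)f(\bb(z))\big]
\]
runs from $(f(\bzero)+f(\by))/e$ at $z=0$ to $f(\bone-e^{-\bx})$ at $z=1$. The
tangent inequalities at $\ba$ and at $\bb$ bound $-\Phi'$ by exactly the
integrand of the right side of \eqref{eq:original}. Thus $f(\by)$ enters only as
an initial value, and we never have to compare $f(\bb(z))$ with it.
Table~\ref{tab:comparison} lists the ingredients of each route.

\begin{table}[t]
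\centering\small
\caption{Routes to inequality \eqref{eq:original}. All of them use the tangent
inequality and the integral formula for $\nabla F$. The third row is a shortcut
assembled from known tools (Section~\ref{sec:related}).}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Route} & \textbf{Auxiliary result} & \textbf{Remaining steps}\\
\midrule
\citet{lu2026} & series inequality & two estimates, then cancellation\\
\citet{aggarwal2026feasible} & series inequality & two-phase path, then a limit\\
\citet{lu2026}, shortened & $\ell_\infty$ bound & norm of the path, then as in row 1\\
\textbf{This Paper} & \textbf{none} & \textbf{bound $\Phi'$ and integrate}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Summary of Contributions.}
The inequality \eqref{eq:original}, the reparametrization and the surrogate are
due to \citet{lu2026}. Our contribution is the proof.
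\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item Short Proof (Theorem~\ref{thm:main}): We prove \eqref{eq:original} for
every non-negative differentiable DR-submodular function, without quoting any
result on submodularity.
\item Additional Terms (Theorem~\ref{thm:main} and Remark~\ref{rem:extra}): The
argument keeps the term $f(\bzero)/e$, which the original proof drops. It also
recovers a further term that was previously obtained from the series.
\end{enumerate}

\section{Related Works}\label{sec:related}

\noindent\textbf{Linearizations over Down-Closed Sets.}
The surrogate of \citet{lu2026} belongs to the line of non-oblivious potentials
of \citet{filmus2012} and \citet{zhang2022}, and has since been used under
delayed feedback \citep{jadav2026}. \citet{aggarwal2026feasible} prove a
comparison along a delayed exponential path and use it to reach the coefficient
$0.4013$ with feasible queries. For continuously differentiable $f$, letting
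their delay tend to zero gives \eqref{eq:original} with an additional term; that
proof also relies on the Buchbinder--Feldman series. The coefficients $4/9$
\citep{aggarwal2026geometry} and $2\sqrt3-3$ \citep{aggarwal2026du} come from
coordinate chains, with gradients taken outside $\K$. They improve on $1/e$, but
they concern other vector fields and do not give \eqref{eq:original}.

\medskip\noindent\textbf{Damage Bounds.}
The classical analysis of measured continuous greedy controls the damage through
the largest coordinate of the current point \citep{feldman2011,bian2017}. In the
notation below, the relevant form is
$f(\ba\oplus\by)\ge(1-\|\ba\|_\infty)f(\by)$. One proves it by extending the
segment from $\by$ to $\ba\oplus\by$ by the factor $1/\|\ba\|_\infty$ and using
concavity along it. Combined with $\|\bone-e^{-z\bx}\|_\infty\le1-e^{-z}$, it
can replace the series in the proof of \citet{lu2026}. This is the shortest
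route we know from earlier tools. Our proof also removes this lemma, the norm
estimate and the separate treatment of $\bx$ and $\by$. What remains is the
one-line inequality \eqref{eq:at-b}, an infinitesimal form of the concavity step
that \citet{buchbinder2024} iterate to build their series.

\medskip\noindent\textbf{Potential Arguments.}
The weight $e^z$ is the usual integrating factor of continuous greedy.
\citet{du2022} and \citet{chen2023} organize such analyses around Lyapunov
functions that combine the current value with the value of a fixed comparator.
Tracking a comparator that moves with the algorithm is the idea behind the
double greedy analysis of \citet{buchbinder2015}. Our function $\Phi$ combines
these two ideas, and gives the moving comparator a weight that vanishes at the
final time.

\section{Preliminaries}

\subsection{Notations}
Inequalities and exponentials of vectors act coordinate by coordinate, and
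$\odot$ is the coordinate-wise product. We write
$\bx\oplus\by\triangleq\bone-(\bone-\bx)\odot(\bone-\by)$.

\medskip\noindent\textbf{Constraint Set}\quad
A set $\K\subseteq[0,1]^d$ is \emph{down-closed} if $\bzero\le\bu\le\bv$ and
$\bv\in\K$ imply $\bu\in\K$.

\medskip\noindent\textbf{DR-Submodularity}\quad
A differentiable function $f:[0,1]^d\to\R$ is \emph{DR-submodular} if
$\nabla f(\bu)\ge\nabla f(\bv)$ whenever $\bu\le\bv$ in $[0,1]^d$. Derivatives
at boundary points are taken within the cube. The partial derivatives may have
either sign.

\subsection{Linearizability}
\begin{definition}[\citealp{pedramfar2024}]
A class of functions is \emph{$\alpha$-linearizable} over $\K$ if there are a
map $h:\K\to\K$, a constant $\beta>0$ and a vector field $\gfrak$ such that
every $f$ in the class satisfies
\[
\alpha f(\by)-f(h(\bx))\le\beta\ip{\gfrak(f,\bx)}{\by-\bx}
\qquad(\bx,\by\in\K).
\]
\end{definition}

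\section{One Interpolation Shows that Non-monotone DR-submodular Functions are
$1/e$-Linearizable}

We start with the standard tangent inequality.

\begin{lemma}\label{lem:tangent}
If $f$ is DR-submodular and $\bzero\le\bu\le\bv\le\bone$, then
$f(\bv)\le f(\bu)+\ip{\nabla f(\bu)}{\bv-\bu}$.
\end{lemma}
\begin{proof}
By the mean value theorem, $f(\bv)-f(\bu)=\ip{\nabla f(\mathbf w)}{\bv-\bu}$ for
some $\mathbf w$ on the segment from $\bu$ to $\bv$. Now use
$\nabla f(\mathbf w)\le\nabla f(\bu)$ and $\bv-\bu\ge\bzero$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\K\subseteq[0,1]^d$ be down-closed and convex with $\bzero\in\K$, and let
$f:[0,1]^d\to\R_{\ge0}$ be differentiable and DR-submodular. Put
$h_z(\bx)\triangleq\bone-e^{-z\bx}$, $h\triangleq h_1$, and
\begin{equation}\label{eq:F}
F(\bx)\triangleq\int_0^1\frac{e^{z-1}}{(1-e^{-1})z}
\big(f(h_z(\bx))-f(\bzero)\big)\,dz .
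\end{equation}
Then $h(\K)\subseteq\K$, the function $F$ is differentiable on $[0,1]^d$, and
for all $\bx,\by\in[0,1]^d$,
\begin{equation}\label{eq:main}
\frac{f(\by)+f(\bzero)}{e}-f(h(\bx))\le(1-e^{-1})\ip{\nabla F(\bx)}{\by-\bx}.
\end{equation}
Since $f(\bzero)\ge0$, inequality \eqref{eq:original} follows. Hence these
functions are $1/e$-linearizable over $\K$ with $\beta=1-e^{-1}$ and
$\gfrak(f,\bx)=\nabla F(\bx)$.
\end{theorem}

\begin{remark}
The proof moves $\bzero$ and $\by$ along the same flow. The value of the moving
comparator decays at relative rate at most one, which the factor $e^z$ offsets.
The factor $1-z$ then releases that value at a constant rate, and the tangent
inequality on the other path accounts for what is released.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The objects are well defined.}
We have $\bzero\le h(\bx)\le\bx$, so $h(\K)\subseteq\K$. Since
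$\nabla f(\bone)\le\nabla f\le\nabla f(\bzero)$, the norm of $\nabla f$ is
bounded by some $M$. For each $z\in(0,1]$, the function
$\bx\mapsto(f(h_z(\bx))-f(\bzero))/z$ vanishes at $\bzero$ and has gradient
$\nabla f(h_z(\bx))\odot e^{-z\bx}$, so it is $M$-Lipschitz on the cube.
Therefore \eqref{eq:F} converges, and dominated convergence lets us
differentiate under the integral:
\begin{equation}\label{eq:grad}
(1-e^{-1})\nabla F(\bx)=\int_0^1e^{z-1}\,\nabla f(h_z(\bx))\odot e^{-z\bx}\,dz .
\end{equation}

\emph{The inequality.}
For $z\in[0,1]$, define two points of the cube and a scalar by
\[
\ba=\bone-e^{-z\bx},\qquad
\bb=\bone-(\bone-\by)\odot e^{-z\bx},\qquad
\Phi(z)=e^{z-1}\big[f(\ba)+(1-z)f(\bb)\big].
\]
With primes denoting derivatives in $z$,
\[
\ba'=\bx\odot e^{-z\bx},\qquad
\bb-\ba=\by\odot e^{-z\bx},\qquad
\bb'=\bx\odot(\bone-\bb).
\]
In particular, $\bzero\le\ba\le\bb\le\bb+\bb'\le\bone$. Lemma~\ref{lem:tangent}
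and the non-negativity of $f$ give
\begin{align}
f(\ba)-f(\bb)&\ge-\ip{\nabla f(\ba)}{\bb-\ba},\label{eq:at-a}\\
f(\bb)+\ip{\nabla f(\bb)}{\bb'}&\ge f(\bb+\bb')\ge0.\label{eq:at-b}
\end{align}
Differentiating $\Phi$ and applying \eqref{eq:at-a} and \eqref{eq:at-b} to the
two brackets,
\begin{align}
e^{1-z}\Phi'(z)
&=\ip{\nabla f(\ba)}{\ba'}+\big[f(\ba)-f(\bb)\big]
 +(1-z)\big[f(\bb)+\ip{\nabla f(\bb)}{\bb'}\big]\nonumber\\
&\ge\ip{\nabla f(\ba)}{\ba'-(\bb-\ba)}
 =\ip{\nabla f(\ba)\odot e^{-z\bx}}{\bx-\by}.\label{eq:derivative}
\end{align}
As $\Phi'$ is bounded, $\int_0^1\Phi'=\Phi(1)-\Phi(0)$. Multiplying
\eqref{eq:derivative} by $e^{z-1}$, integrating, and using \eqref{eq:grad}, we
obtain
\[
f(h(\bx))-\frac{f(\bzero)+f(\by)}{e}=\Phi(1)-\Phi(0)
\ge(1-e^{-1})\ip{\nabla F(\bx)}{\bx-\by}.\qedhere
\]
\end{proof}

The next two remarks are not needed for the theorem.

\begin{remark}[Equality]
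Take $f(\bu)=u_1(1-u_2)$ on $\K=[0,1]^2$, with $\bx=(0,1)$ and $\by=(1,0)$. Then
$f(\by)=1$, $f(\bzero)=f(h(\bx))=0$, and
$\nabla f(\ba)\odot e^{-z\bx}=(e^{-z},0)$. Both sides of \eqref{eq:main} equal
$1/e$, so the coefficient of $f(\by)$ cannot be raised for this $h$, $\beta$ and
$\gfrak$.
\end{remark}

\begin{remark}[The discarded term]\label{rem:extra}
The point $\bc=\bb+\bb'=\bone-(\bone-\bx)\odot(\bone-\by)\odot e^{-z\bx}$ is the
path $\bb$ with $\by$ replaced by $\bx\oplus\by$. For that path,
\eqref{eq:at-b} says that $e^zf(\bc)$ is non-decreasing, so
$e^zf(\bc)\ge f(\bx\oplus\by)$. Keeping the term $(1-z)f(\bc)$ in
\eqref{eq:derivative} therefore adds $\frac1{2e}f(\bx\oplus\by)$ to the left
side of \eqref{eq:main}. This is the additional term in the zero-delay limit of
\citet{aggarwal2026feasible}.
\end{remark}

\section{Regret Results from the Linearization}

Since $h$, $\beta$ and $\gfrak$ are unchanged, Theorem~\ref{thm:main} can be
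used wherever the original theorem is invoked. For completeness, we recall the
static guarantee. The estimator is BQND of \citet{lu2026}, the learner is
projected gradient ascent \citep{zinkevich2003}, and this combination is noted
by \citet{aggarwal2026feasible}.

Suppose that $\K$ is also closed, with diameter $D>0$, and that
$f_1,\dots,f_T$ are fixed in advance and satisfy the hypotheses of
Theorem~\ref{thm:main}. Suppose that the gradient oracle is conditionally
unbiased, with responses of norm at most $B_1$, where $B_1>0$. Start from
$\bx_1=\bzero$. In round $t$, play $h(\bx_t)$, draw $z_t\in[0,1]$ independently
with density $e^{z-1}/(1-e^{-1})$, and query the oracle for $f_t$ at
$h_{z_t}(\bx_t)$. Given the response $\bv_t$, set
$\bg_t=\bv_t\odot e^{-z_t\bx_t}$ and let $\bx_{t+1}$ be the projection of
$\bx_t+\eta\bg_t$ onto $\K$, where $\eta=D/(B_1\sqrt T)$.

\begin{proposition}[Static Regret]
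For every $\by\in\K$,
\[
\frac1e\sum_{t=1}^Tf_t(\by)-\E\sum_{t=1}^Tf_t(h(\bx_t))\le(1-e^{-1})DB_1\sqrt T .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:grad}, $\E[\bg_t\mid\bx_t]=\gfrak(f_t,\bx_t)$, so
Theorem~\ref{thm:main} bounds the left side by
$(1-e^{-1})\E\sum_t\ip{\bg_t}{\by-\bx_t}$. Projection is non-expansive and
$\|\bg_t\|\le B_1$, so
\[
2\eta\ip{\bg_t}{\by-\bx_t}\le\|\bx_t-\by\|^2-\|\bx_{t+1}-\by\|^2+\eta^2B_1^2 .
\]
Summing over $t$ gives
$\sum_t\ip{\bg_t}{\by-\bx_t}\le D^2/(2\eta)+\eta TB_1^2/2=DB_1\sqrt T$.
\end{proof}

\section{Conclusion and Future Work}

\noindent\textbf{Conclusions.}
The $1/e$-linearization of \citet{lu2026} follows from two tangent inequalities
along the chain $\ba\le\bb\le\bb+\bb'$, weighted by $e^{z-1}$ and
$(1-z)e^{z-1}$ and integrated over $z$. No separate damage bound is required.

\medskip\noindent\textbf{Limitations and Future Work.}
We simplify a proof and do not improve any approximation coefficient or regret
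rate. It would be useful to know whether a similar interpolation can remove the
series from the delayed-path analyses of \citet{buchbinder2024} and
\citet{aggarwal2026feasible}.

\section*{Impact Statement}
This work gives a new proof of a known theorem, and we foresee no direct
societal impact.

\end{document}
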